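\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\mathcal{G}_n}

\title{Universally Expressive Communication\\ from Distinct Subset Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that communicate through a graph neural network (GNN) cannot express every joint policy. Morris, Barrett and Pretorius showed that adding random noise or unique IDs to the observations makes such communication universal, and lets identical agents divide any prescribed actions among themselves. We give one short proof of all these statements. Independent samples from a continuous distribution almost surely have distinct subset sums. Hence, once the samples are known, the plain sum of the noise an agent receives determines who sent it. After the agents are sorted by their noise, only the Stone--Weierstrass theorem and universal approximation for ordinary neural networks are needed. The resulting GNN has two layers, uses one random number per agent, and sends only that number along the edges.
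\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), what a team can do depends on what its members can tell each other. Morris, Barrett and Pretorius \cite{mbp} observed that many communication protocols with shared parameters are GNNs whose nodes are the agents. These protocols inherit the 1-WL bound on the expressivity of GNNs \cite{morris,xu}, and they give symmetric agents the same output.

The main theorem of \cite{mbp} states that GNNs with random node initialization (RNI) \cite{sato} approximate every equivariant function on graphs of bounded size. Three companion theorems treat symmetry breaking and unique IDs. The main theorem is proved by adapting the argument of Abboud et al.\ \cite{abboud}, which turns noise into discrete colours, describes coloured graphs in a counting logic, and compiles the formulas into GNNs \cite{barcelo}. The ID version rests on a separate universality theorem \cite{dasoulas}, and symmetry breaking takes $n+1$ further layers. Other treatments of RNI also discretize the noise \cite{gonon}, or use many random coordinates and a concentration bound \cite{puny}.

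In this paper, we show that the noise need not be processed at all before it is sent. Sum aggregation of one raw random number per node already encodes every neighbourhood exactly. We also work throughout with the nodes sorted by their noise. On sorted inputs there is no symmetry left to respect, so universality and symmetry breaking become a single statement, Theorem~\ref{thm:sort}. Its proof is three short paragraphs and cites no result about GNNs or networks on sets. Theorems~\ref{thm:rni}--\ref{thm:id-sym}, numbered as in \cite{mbp}, follow in a few lines each. Appendix~\ref{app:related} compares the argument with earlier ones and credits the ideas it shares with them. Appendix~\ref{app:proofs} contains the proofs.

\section{Background}

\paragraph{Agents and Graphs}
Fix $n,k\geq1$ and $d\geq0$. A graph $G$ has nodes $[m]=\{1,\dots,m\}$ with $1\leq m\leq n$. Node $i$ has a set $N(i)\subseteq[m]$ of in-neighbours and an observation $x_i\in\R^d$. The space $\Gn$ of these graphs is a finite disjoint union of Euclidean spaces, one for each $m$ and each edge set. For a permutation $\pi$ of $[m]$, the graph $\pi G$ is obtained by renaming each node $i$ as $\pi(i)$. We use the same notation for other data attached to nodes.

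A \emph{domain} is a compact set $D\subseteq\Gn$ closed under renaming. A \emph{node labelling} $F$ on $D$ gives a vector $F(G)_i\in\R^k$ to each node of each $G\in D$. In MARL, this is the output of agent $i$'s actor network. The labelling is \emph{equivariant} if $F(\pi G)_{\pi(i)}=F(G)_i$ for all $G,\pi,i$. We write $|\cdot|$ for the maximum norm.

For $d=0$, the whole of $\Gn$ is a finite domain and every labelling is continuous. This finite case is the setting of the RNI proofs in \cite{abboud,mbp}. General domains also cover real observations in a compact set, under the continuity assumption of \cite[Appendix B]{mbp}.

\paragraph{Graph Neural Networks}
As in \cite{mbp}, a layer updates each node from its own state, an aggregate of its neighbours' states, and a global readout. We need only sums:
\[
v_i\ \longmapsto\ f_{\mathrm{update}}\Big(v_i,\ \sum_{j\in N(i)}v_j,\ \sum_{j\in[m]}v_j\Big).
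\]
The update is an \emph{MLP}, meaning a map $u\mapsto W'\sigma(Wu+b)+b'$. The activation $\sigma$ is any fixed continuous non-polynomial function, such as ReLU.

\paragraph{Classical Approximation}
We use two textbook theorems.
\begin{description}
\item[(SW)] If a family of continuous real functions separates the points of a compact metric space, then the polynomials in members of the family are uniformly dense in the continuous real functions on that space \cite[Theorem 7.32]{rudin}.
\item[(UA)] MLPs are uniformly dense in the continuous maps from a compact subset of $\R^p$ to $\R^q$ (\cite{leshno}; \cite[Theorem 3.1]{pinkus}).
\end{description}
By (UA), every function on a finite subset of $\R^p$ is the restriction of an MLP. Indeed, the restrictions form a dense subspace of a finite-dimensional vector space.

\section{Expressivity of Two-Layer Communication}

\subsection{A Subset-Sum Protocol}

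Give each node $i$ a real \emph{tag} $r_i$, so that its initial state is $(x_i,r_i)$. For MLPs $\phi$ and $\psi$, define
\begin{equation}\label{eq:gnn}
z_i=\Big(x_i,\ r_i,\ \sum_{j\in N(i)}r_j\Big),
\qquad
g(G,r)_i=\psi\Big(\phi(z_i),\ \sum_{j\in[m]}\phi(z_j)\Big).
\end{equation}
This is a two-layer GNN. The first layer computes $\phi(z_i)$ from the neighbour sum, and the second applies $\psi$ using the readout.

For $\gamma>0$, call $r\in\R^m$ \emph{$\gamma$-separated} if $|r|\leq1/\gamma$ and
\[
\Big|\sum_{j\in S}r_j-\sum_{j\in S'}r_j\Big|\geq\gamma
\qquad\text{for all distinct } S,S'\subseteq[m].
\]
For example, with tags $(1,2,4,8)$, the sum $11$ can only come from nodes $1$, $2$ and $4$. Taking singletons shows that separated tags are distinct. We write $\pi_r(i)$ for the rank of $r_i$ in increasing order.

\begin{theorem}\label{thm:sort}
Let $F$ be a continuous node labelling on a domain $D$, not necessarily equivariant, and let $\epsilon,\gamma>0$. There is a GNN $g$ of the form \eqref{eq:gnn} such that
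\[
\big|g(G,r)_i-F(\pi_rG)_{\pi_r(i)}\big|\leq\epsilon
\]
for all $G\in D$, all $\gamma$-separated tags $r$ on $G$, and all nodes $i$.
\end{theorem}

In other words, the agents can imitate any continuous central controller, with each agent playing the role given by its rank.

\subsection{Targets for Symmetry Breaking}

The \emph{orbits} of $G$ are those of its automorphism group acting on the nodes. A \emph{target} $A$ for $G$ gives each orbit $O$ a multiset $A_O$ of $|O|$ labels in $\R^k$. Outputs $(y_i)$ \emph{$\epsilon$-match} $A$ if each $A_O$ can be listed as $(a_i)_{i\in O}$ with $|y_i-a_i|\leq\epsilon$. As in the proof in \cite{mbp}, the listing may depend on the noise. It has to, because nodes in one orbit have identically distributed outputs under RNI.

A set $T$ of graph--target pairs is \emph{consistent} if every isomorphism between its graphs preserves their targets. This condition is implicit in \cite{mbp}. It is necessary, since renaming a graph only renames the output distribution under RNI. For $d=0$, every consistent $T$ is finite.

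\subsection{Universal Communication}

\paragraph{Random Node Initialization}
Here the tags are independent samples from a fixed distribution on $\R$ without atoms, such as a uniform or normal distribution. Any further random coordinates are ignored.

\begin{theorem}\label{thm:rni}
Let $f$ be a continuous equivariant node labelling on a domain $D$, and let $\epsilon,\delta>0$. There is a two-layer GNN $g$ with RNI such that, for every $G\in D$,
\[
\Pr\big(|g(G,r)_i-f(G)_i|\leq\epsilon\text{ for all nodes } i\big)\geq1-\delta.
\]
In particular, for $d=0$ this holds for every equivariant $f$ on $\Gn$.
\end{theorem}

This is the main theorem of \cite{mbp}, with the guarantee holding at all nodes simultaneously.

\begin{theorem}\label{thm:rni-sym}
Let $T$ be finite and consistent, and let $\epsilon,\delta>0$. There is a two-layer GNN with RNI whose output on $G$ $\epsilon$-matches $A$ with probability at least $1-\delta$, for every $(G,A)\in T$.
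\end{theorem}

\paragraph{Unique Node Identifiers}
Here the nodes receive distinct IDs $c_i\in[L]$, for a fixed $L\geq n$. As in \cite{mbp}, IDs are one-hot encoded.

\begin{theorem}\label{thm:id}
Let $f$ be a continuous equivariant node labelling on a domain $D$, and let $\epsilon>0$. There is a two-layer GNN whose output is within $\epsilon$ of $f(G)$ at every node, for every $G\in D$ and every assignment of unique IDs.
\end{theorem}

\begin{theorem}\label{thm:id-sym}
Let $T$ be finite and consistent, and let $\epsilon>0$. There is a two-layer GNN whose output on $G$ $\epsilon$-matches $A$, for every $(G,A)\in T$ and every assignment of unique IDs.
\end{theorem}

Appendix~\ref{app:ext} covers infinite $T$ and other ID encodings. It also shows that if updates may be arbitrary maps, then continuity, compactness and finiteness can all be dropped.

\section{Conclusion}

Universality and symmetry breaking, with noise or with IDs, all follow from tags having distinct subset sums. One exchange of tags and one readout suffice. These are statements about representation: we do not bound the hidden layers of $\phi$ and $\psi$, and we make no claim about training. The protocol also needs precision that grows with $n$, since one number must distinguish $2^n$ neighbourhoods. For limits on RNI across unbounded graph sizes, see Nerem et al.\ \cite{nerem}.

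\appendix

\section{Related Work}\label{app:related}

\subsection{Earlier Proofs}

\paragraph{Nearly Orthogonal Noise}
The closest construction is that of Puny et al.\ \cite{puny}, who also sum raw noise over neighbours. They take enough random coordinates for the nodes' noise vectors to be nearly orthogonal, so that inner products approximately recover the adjacency matrix. They then invoke the universality of networks on sets \cite{zaheer}. We observe that one coordinate determines the edges exactly. This removes the concentration bound and the error in the recovered graph. Our proof also does without the theorem on sets.

\paragraph{Separation of Coloured Graphs}
The closest method is that of Dasoulas et al.\ \cite{dasoulas}. We take from them the scheme of separating inputs and then applying (SW) and (UA). They use it for graph-level outputs with discrete colours, on a quotient space of graphs, with a learned neighbourhood aggregator whose universality they prove separately. In our proof the aggregator is the sum of the tags, and sorting replaces the quotient. Node-level outputs and non-equivariant targets then need no further argument.

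\paragraph{Discretized Noise}
Abboud et al.\ \cite{abboud} convert the noise into distinct colours and describe each coloured graph by a sentence of the logic $C^2$. They apply the theorem of Barcel\'o et al.\ \cite{barcelo} and finally pass from Boolean to real outputs. Morris et al.\ \cite{mbp} adapt these steps to nodes. None of them occurs here. Gonon et al.\ \cite{gonon} use an architecture similar to \eqref{eq:gnn}, with learned messages, and bin the noise into finitely many IDs. A proof by binning must also simulate the discontinuous binning map with a network, a step that we avoid. Their results on edge features, measurable targets on random graphs, and approximation rates go beyond \cite{mbp}, and we do not reprove them.

\subsection{Other Sources of Ideas}

Loukas \cite{loukas} remarks that, given IDs, one round of messages and a sufficiently powerful readout can reconstruct a graph. Encoding sets by sums of powers is standard \cite{xu,zaheer}. Bravo et al.\ \cite{bravo} use sums of rationally independent reals to simulate 1-WL with scalar features. Applying an unconstrained function to a randomly ordered graph appears in relational pooling \cite{murphy} and in probabilistic symmetry breaking \cite{lawrence}. Our contribution is the short proof obtained by combining distinct subset sums of the raw noise with sorting.

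\section{Proofs}\label{app:proofs}

The first two subsections form the complete proof of the main theorem.

\subsection{Theorem \ref{thm:sort}}

\begin{proof}
\emph{Sort.}
Let $K$ be the set of triples $(G,r,i)$ in which $G\in D$, $i$ is a node of $G$, and $r$ is $\gamma$-separated with $r_1\leq\dots\leq r_m$. The conditions on $r$ define a closed bounded set, so $K$ is compact. For any $G\in D$, $\gamma$-separated $r$ and node $i$, renaming by $\pi=\pi_r$ gives $(\pi G,\pi r,\pi(i))\in K$. Moreover, \eqref{eq:gnn} shows that $g(G,r)_i=g(\pi G,\pi r)_{\pi(i)}$. It therefore suffices to approximate the continuous map $(G,r,i)\mapsto F(G)_i$ on $K$.

\emph{Separate.}
As $\varphi$ ranges over scalar MLPs, consider the continuous functions
\[
(G,r,i)\mapsto\varphi(z_i)
\qquad\text{and}\qquad
(G,r,i)\mapsto\sum_j\varphi(z_j)
\]
on $K$. Suppose that they all agree at $(G,r,i)$ and $(G',r',i')$. On the finite set of all $z_j$ and $z'_j$, we may take $\varphi$ to be the indicator of any one point. Hence $z_i=z'_{i'}$ and $\{z_1,\dots,z_m\}=\{z'_1,\dots,z'_{m'}\}$. Both lists have strictly increasing tags, so $m=m'$, $z_j=z'_j$ for all $j$, and $i=i'$. Thus the observations and tags agree, and
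\[
\sum_{l\in N(j)}r_l=\sum_{l\in N'(j)}r_l\qquad\text{for every } j.
\]
Distinct subsets have distinct sums, so $N(j)=N'(j)$. The two triples are equal, and so the functions separate the points of $K$.

\emph{Approximate.}
Apply (SW) to each of the $k$ output coordinates. It uses finitely many scalar MLPs, which we stack into one MLP $\phi$. It gives a polynomial map $P$ with
\[
\Big|P\Big(\phi(z_i),\sum_j\phi(z_j)\Big)-F(G)_i\Big|\leq\epsilon/2\qquad\text{on } K.
\]
The argument of $P$ ranges over a compact set. By (UA), choose an MLP $\psi$ within $\epsilon/2$ of $P$ on that set.
\end{proof}

\subsection{Theorem \ref{thm:rni}}\label{app:rni}

\begin{proof}
Let $S,S'\subseteq[n]$ be distinct, and pick $j$ in exactly one of them. Given the other tags, the sums over $S$ and $S'$ agree for just one value of $r_j$, and this value has probability zero. So almost surely $(r_1,\dots,r_n)$ is $\gamma$-separated for some $\gamma>0$. These events increase as $\gamma$ decreases, so for some fixed $\gamma$ the probability is at least $1-\delta$. The same $\gamma$ works for all $m\leq n$, since deleting tags preserves separation.

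Apply Theorem~\ref{thm:sort} with this $\gamma$ and $F=f$. By equivariance, $f(\pi_rG)_{\pi_r(i)}=f(G)_i$.
\end{proof}

\subsection{Theorem \ref{thm:rni-sym}}\label{app:sym}

\begin{proof}
Let $D$ be the finite set of all renamings of graphs in $T$. By consistency, each $H\in D$ inherits a unique target. Define $F(H)$ by distributing each orbit's labels among its nodes in any way. Then $F$ is continuous, because $D$ is finite.

For $(G,A)\in T$, any permutation $\pi$ maps each orbit $O$ of $G$ onto an orbit of $\pi G$ with target $A_O$. Hence $\big(F(\pi G)_{\pi(i)}\big)_{i\in O}$ is a listing of $A_O$. Apply Theorem~\ref{thm:sort} to $F$, with $\gamma$ as in Appendix~\ref{app:rni}.
\end{proof}

\subsection{Theorems \ref{thm:id} and \ref{thm:id-sym}}

\begin{proof}
Put $r_i=2^{c_i}$. By uniqueness of binary expansions, these tags are $2^{-L}$-separated for every assignment of unique IDs. The tag is a linear function of the one-hot ID. So $z_i$ is a linear function of node $i$'s state and its neighbour sum, and this linear map can be absorbed into $\phi$. Apply Theorem~\ref{thm:sort} with $\gamma=2^{-L}$, taking $F=f$ for Theorem~\ref{thm:id} and the labelling of Appendix~\ref{app:sym} for Theorem~\ref{thm:id-sym}.
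\end{proof}

\section{Extensions}\label{app:ext}

Nothing in this appendix is used in the proofs above.

\paragraph{Infinite Sets of Targets}
Finiteness of $T$ was used only to make $D$ compact and $F$ continuous. Theorems~\ref{thm:rni-sym} and \ref{thm:id-sym} therefore hold for any consistent $T$ whose labels can be distributed, as in Appendix~\ref{app:sym}, by a continuous labelling on a domain containing its graphs.

\paragraph{Other Identifiers}
For any injective encoding of $[L]$ by vectors, one extra node-wise MLP computes $2^{c_i}$ exactly, since its input set is finite. If node $i$ always has ID $i$, then $\pi_r$ is the identity. In that case Theorem~\ref{thm:id} needs no equivariance, and in Theorem~\ref{thm:id-sym} consistency can be weakened to each graph having one target.

\paragraph{Unrestricted Updates and Fixed Width}
The first layer can be made explicit using power sums, as in \cite{zaheer}.

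\begin{proposition}\label{prop:explicit}
\emph{(a)} Suppose $\phi$ and $\psi$ may be arbitrary maps. Then for every node labelling $F$ on $\Gn$ they can be chosen so that $g(G,r)_i=F(\pi_rG)_{\pi_r(i)}$ whenever $r$ has distinct subset sums.

\emph{(b)} In Theorem~\ref{thm:sort}, the MLP $\phi$ can be taken to have $2n(d+2)$ outputs.
\end{proposition}

\begin{proof}
Write $z_j=(x_j,r_j,s_j)$, and set
\[
\phi_0(x,t,s)=(1,t,\dots,t^{2n-1})\otimes(1,x,s),
\qquad
\Phi(G,r,i)=\Big(\phi_0(z_i),\sum_j\phi_0(z_j)\Big).
\]
We claim that $\Phi$ is injective on triples whose tags are increasing and have distinct subset sums. Its value determines $r_i$, and it determines $\sum_jp(r_j)(1,x_j,s_j)$ for every polynomial $p$ of degree less than $2n$. Two triples involve at most $2n$ tag values, so we may choose $p$ to be $1$ at any one of these and $0$ at the rest. Triples with the same image thus have the same set $\{z_j\}$ and the same tag at the marked node. As in the proof of Theorem~\ref{thm:sort}, they are equal.

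Define $\psi_0(\Phi(G,r,i))=F(G)_i$ on these triples, and $\psi_0=0$ elsewhere. After sorting, $\phi_0$ and $\psi_0$ give (a).

For (b), $\Phi$ is a continuous injection on the compact set $K$, so $\psi_0$ is continuous on $\Phi(K)$. Choose an MLP $\psi$ within $\epsilon/2$ of it there. Then choose an MLP $\phi$ within $\eta$ of $\phi_0$ on the compact set of all $z_j$ arising from $K$. This moves the argument of $\psi$ by at most $n\eta$. Since $\psi$ is uniformly continuous on bounded sets, the output moves by at most $\epsilon/2$ when $\eta$ is small enough.
\end{proof}

Using (a) in place of Theorem~\ref{thm:sort}, Theorems~\ref{thm:rni}--\ref{thm:id-sym} hold for unrestricted updates with $\epsilon=\delta=0$, for every equivariant $f$ on $\Gn$ and every consistent $T$. By (b), with MLP updates the dimension of the node states can be chosen independently of $\epsilon$, $\delta$ and the target.

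\end{document}
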